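# Root-n Deconvolution of Distribution Functions with Small Supersmooth Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A distribution function is to be estimated from $n$ copies of $X+\sigma\varepsilon$. The noise level $\sigma\le1$ and the error law are known, and the $m$th derivative of the density of $X$ is bounded by $B$, with $m\ge1$. The error has a finite moment of some positive order. Its characteristic function has no zeros and decays like $\exp(-|t|^\beta/\gamma)$, with a derivative that decays at least as fast. We show that the minimax risk in the supremum norm is $O(n^{-1/2})$ if and only if $\sigma=O(n^{-1/(2m+2)}(\log n)^{1/\beta})$. This follows from an exact formula: uniformly in $\sigma$, the risk is asymptotic to that of the error-free empirical distribution function plus an explicit noise term. If $E|\varepsilon|^{1/2}<\infty$ and $\sigma\ge n^{-1/(2m+1)+\delta}$ for some $\delta>0$, the noise term is asymptotically the exact excess risk, even when it is much smaller than $n^{-1/2}$. At the critical noise level, the minimax limit law is Kolmogorov's law shifted by an explicit constant.

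---

*Abbreviated title.* Root-n Deconvolution.

*AMS subject classification.* Primary 62G20. Secondary 62G05, 62C20.

*Key words and phrases.* Deconvolution, distribution function, Kolmogorov distance, minimax risk, noise level, Favard constant, Stein's method.

## 1. Introduction

Suppose that we observe
$$Y_j=X_j+\sigma\varepsilon_j,\qquad j=1,\dots,n,\tag{1.1}$$
where all variables on the right are independent. The $X_j$ have density $f$ and distribution function $F$. The errors have a known characteristic function $\phi_\varepsilon$, and the noise level $\sigma\in[0,1]$ is known. Let $\mathcal C_{m,B}$ be the class of densities on the line with $\|f^{(m)}\|_\infty\le B$, where $m\ge1$ is an integer, and put $s=m+1$. We study
$$R_n(\sigma)=\inf_{\hat T_n}\sup_{f\in\mathcal C_{m,B}}E_f\|\hat T_n-F\|_\infty .$$

Without noise, the empirical distribution function is asymptotically minimax (Dvoretzky, Kiefer and Wolfowitz (1956)). Its risk is asymptotic to $\kappa n^{-1/2}$, where $\kappa=E\|W\|_\infty=\sqrt{\pi/2}\,\log2$ and $W$ is a Brownian bridge. With supersmooth errors of a fixed size, only logarithmic rates are possible (Fan (1991), Dattner and Reiser (2013)).

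Fan (1992) proposed letting the noise level decrease with $n$. His Theorem 5 shows that the integrated deconvolution kernel estimator can then be root-$n$ consistent. The argument uses a bandwidth $h$ with $h^3=O(n^{-1/2})$ and keeps the deconvolution kernel bounded, which covers $\sigma=O(n^{-1/6})$ when $m=2$. This raises two questions. What is the largest noise level that allows root-$n$ estimation? How much does a given amount of noise add to $\kappa n^{-1/2}$?

Under conditions (2.1) and (2.2) below, the answer to both is contained in the formula
$$R_n(\sigma)\sim\frac{\kappa}{\sqrt n}+b_n(\sigma),\qquad 
b_n(\sigma)=\mathcal K_sB\,\sigma^{s}\Big\{\frac\gamma2\log\big(e+n\sigma^{2m+1}\big)\Big\}^{-s/\beta},\tag{1.2}$$
which holds uniformly in $0\le\sigma\le1$. Here
$$\mathcal K_s=\frac4\pi\sum_{k\ge0}\frac{(-1)^{k(s+1)}}{(2k+1)^{s+1}}$$
is Favard's constant. The main point is the lower bound: no estimator can make the sampling error and the noise error combine to less than their sum. We prove this with a polynomially small remainder, so that $b_n$ is identified even at noise levels where it is only a second order term.

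The upper bound is attained by the integrated deconvolution kernel estimator. We write it in the inversion form used by Dattner, Goldenshluger and Juditsky (2011):
$$\hat F_h(x)=\frac12-\frac1\pi\int_0^{1/h}\operatorname{Im}\Big\{\frac{e^{-itx}\hat\phi_n(t)}{\phi_\varepsilon(\sigma t)}\Big\}\,\phi_K(th)\,\frac{dt}t .\tag{1.3}$$
Here $\hat\phi_n$ is the empirical characteristic function of the $Y_j$, and $\phi_K$ is the Fourier transform of a kernel $K$.

For a fixed noise level, root-$n$ results are available when $\phi_\varepsilon$ decays very slowly; see Hall and Lahiri (2008), Dattner, Goldenshluger and Juditsky (2011), and Söhl and Trabs (2012). Efromovich (1997) and Butucea and Tsybakov (2008) found exact constants for density estimation with fixed supersmooth noise, where the bias alone determines the risk. Density estimation with shrinking noise was developed by Delaigle (2008) and van Es and Gugushvili (2010). Jochmans and Weidner (2024) give bias corrections for the empirical distribution function under shrinking noise, with sufficient conditions for root-$n$ inference. A logarithmic gain like the one in (1.2) is known for binomial mixtures in the Wasserstein distance (Vinayak et al. (2019)). We know of no earlier necessary and sufficient condition on $\sigma$ for the present problem, and of no earlier formula of the type (1.2).

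Section 2 gives the risk bounds and Section 3 the critical noise level. Examples are in Section 4, further remarks in Section 5, and proofs in Section 6.

## 2. Exact Global Risk

We begin with the lower bound. Assume that $\phi_\varepsilon$ is continuously differentiable for large $|t|$ and that, for some $\beta,\gamma>0$,
$$\limsup_{|t|\to\infty}|t|^{-\beta}\log\{|\phi_\varepsilon(t)|+|\phi_\varepsilon'(t)|\}\le-1/\gamma .\tag{2.1}$$
Similar conditions on the derivative are used by Butucea and Tsybakov (2008) and Lounici and Nickl (2011).

**Theorem 1.** *Assume (2.1), and let $\eta,\delta>0$. For all large $n$ and all $0\le\sigma\le1$,*
$$R_n(\sigma)\ge\kappa n^{-1/2}+(1-\eta)\,b_n(\sigma)-n^{-s/(2s-1)+\delta}.$$

The proof uses a prior with two parts. A smooth part leaves an uncertainty that is close to a Brownian bridge. An oscillating part has many random signs, which the noise hides. Wherever the smooth error is largest, some nearby oscillation points in the unfavorable direction, and so the two errors add.

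The smooth part is treated by an inequality of van Trees type that applies to an arbitrary norm (Lemma 3). It comes from the generator form of Stein's method (Barbour (1990)). See Ley, Reinert and Swan (2017) for Stein's method applied to posteriors, and Golubev and Levit (1996) for second order bounds under quadratic loss without noise.

For the upper bound, assume that for some $0<\nu\le1/2$,
$$\phi_\varepsilon(t)\ne0\ \text{ for all }t,\qquad \liminf_{|t|\to\infty}|t|^{-\beta}\log|\phi_\varepsilon(t)|\ge-1/\gamma,\qquad E|\varepsilon|^\nu<\infty .\tag{2.2}$$
Our kernels satisfy the following condition.

**Condition 1:**

- $K$ is real and even, $\int K=1$, and $|K(x)|\le C/(1+x^2)$.
- $\phi_K$ vanishes outside $[-1,1]$.

The *Favard kernel* is given by
$$\phi_K(t)=t^s\sum_{k\in\mathbb Z}(-1)^{k(s+1)}(t+2k)^{-s},\qquad|t|\le1 .$$
This function is smooth on $[-1,1]$, equals 1 at 0, and vanishes at $\pm1$, so Condition 1 holds. Write $K_h=h^{-1}K(\cdot/h)$. The theorem of Favard, Akhiezer and Krein (see Achieser (1956), Chapter V) states that, for this kernel and every bounded $F$ with a bounded $s$th derivative,
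$$\|K_h*F-F\|_\infty\le\mathcal K_sh^s\|F^{(s)}\|_\infty .\tag{2.3}$$

**Theorem 2.** *Assume (2.2), and let $\eta,\delta>0$. For all large $n$ and all $0\le\sigma\le1$, the estimator (1.3) with the Favard kernel and the bandwidth given in Section 6.4 satisfies*
$$\sup_{f\in\mathcal C_{m,B}}E_f\|\hat F_h-F\|_\infty\le\kappa n^{-1/2}+(1+\eta)\,b_n(\sigma)+n^{-s/(2s-2\nu)+\delta}.$$

Both remainders are $o(n^{-1/2})$ when $\delta$ is small. If $\nu=1/2$ and $\sigma\ge n^{-1/(2m+1)+\delta}$, both are also $o(b_n(\sigma))$. This gives the following.

**Corollary 1.** *Under (2.1) and (2.2), formula (1.2) holds uniformly in $0\le\sigma\le1$. If in addition $E|\varepsilon|^{1/2}<\infty$, then for every $\delta>0$,*
$$R_n(\sigma)=\kappa n^{-1/2}+(1+o(1))\,b_n(\sigma)\quad\text{uniformly in }\ n^{-1/(2m+1)+\delta}\le\sigma\le1 .$$

## 3. The Critical Noise Level

Put
$$\sigma_n^*=n^{-1/(2m+2)}(\log n)^{1/\beta}.$$
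For $1\le p<\infty$, let $R_{n,p}(\sigma)$ be the minimax risk for the norm $\|g\|_{wp}=(\int|g|^pw)^{1/p}$. The weight $w\ge0$ is assumed to be integrable, and to be positive and continuous on some interval.

**Theorem 3.** *Assume (2.1) and (2.2). Uniformly in $0\le\sigma\le1$,*
$$R_n(\sigma)\asymp R_{n,p}(\sigma)\asymp n^{-1/2}\{1+(\sigma/\sigma_n^*)^s\}.$$
*Thus, in each of these norms, the rate $n^{-1/2}$ is attainable at noise levels $\sigma_n\le 1$ if and only if $\sigma_n=O(\sigma_n^*)$. Moreover, $\sqrt n\,R_n(\sigma_n)\to\kappa$ if and only if $\sigma_n=o(\sigma_n^*)$.*

The logarithm has a simple source. Frequencies above $1/\sigma$ contribute only about $\sigma/n$ to the variance of an empirical distribution function. They can be amplified by almost $\sigma^{-1/2}$ before they matter. This suggests the bandwidth
$$h=\max\Big[\frac1n,\ \sigma\Big\{(1-\eta)\frac\gamma2\log(e+1/\sigma)\Big\}^{-1/\beta}\Big],\qquad0<\eta<1,\tag{3.1}$$
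with $h=1/n$ when $\sigma=0$.

At the critical level we can find the whole minimax law.

**Theorem 4.** *Assume (2.1) and (2.2). Suppose that $\sigma_n/\sigma_n^*\to\lambda\in[0,\infty)$, and put $c_\lambda=\mathcal K_sB\lambda^s(4s/\gamma)^{s/\beta}$. For every real $u$,*
$$\inf_{\hat T_n}\sup_{f\in\mathcal C_{m,B}}P_f\{\sqrt n\,\|\hat T_n-F\|_\infty>u\}\longrightarrow P\{\|W\|_\infty+c_\lambda>u\}.$$

Let $k_\alpha$ be the upper $\alpha$-quantile of $\|W\|_\infty$. In the setting of Theorem 4, a band $\hat T_n\pm u/\sqrt n$ with uniform asymptotic coverage at least $1-\alpha$ exists exactly when $u\ge k_\alpha+c_\lambda$.

Below the critical level, one estimator works without knowledge of $m$ or $B$. It also reproduces the empirical distribution function $F_{n,X}$ of the unobserved $X_j$.

**Theorem 5.** *Assume (2.2). Use (1.3) with the bandwidth (3.1) and a kernel satisfying Condition 1 whose transform is infinitely differentiable and equals 1 near 0. For every $m$ and $B$, the maximal risk over $\mathcal C_{m,B}$ in the supremum norm is $O(n^{-1/2})$ if $\sigma_n=O(\sigma_n^*)$. If $\sigma_n=o(\sigma_n^*)$, then*
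$$\sup_{f\in\mathcal C_{m,B}}\sqrt n\,E_f\|\hat F_h-F_{n,X}\|_\infty\to0 .$$

## 4. Examples

Conditions (2.1) and (2.2) hold for the logistic law and for all symmetric stable laws. Take $m=2$, so that $\mathcal K_3=\pi^3/24$, and let $n^{-1/5+\delta}\le\sigma\le1$.

For standard normal errors, $\beta=\gamma=2$ and
$$R_n(\sigma)=\frac\kappa{\sqrt n}+(1+o(1))\frac{\pi^3B\sigma^3}{24\{\log(n\sigma^5)\}^{3/2}},\qquad\sigma_n^*=n^{-1/6}\sqrt{\log n}.$$
For standard Cauchy errors, $\beta=\gamma=1$ and
$$R_n(\sigma)=\frac\kappa{\sqrt n}+(1+o(1))\frac{\pi^3B\sigma^3}{3\{\log(n\sigma^5)\}^{3}},\qquad\sigma_n^*=n^{-1/6}\log n .$$

Small noise often comes from replication. Suppose that each $X_j$ is measured $r_n$ times with independent standard normal errors. The averages are sufficient and follow (1.1) with $\sigma^2=1/r_n$. For general $m$, root-$n$ estimation of $F$ is therefore possible exactly when $r_n$ is at least of order $n^{1/(m+1)}/\log n$.

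## 5. Further Remarks

**Remark 1.** It matters that $\sigma$ is known. Suppose that the errors are normal and that we know only $\sigma\le\bar\sigma$. The law $N(0,a^2)$ with noise level $\bar\sigma$ and the law $N(0,a^2+\bar\sigma^2)$ without noise give the same data. Root-$n$ estimation then requires $\bar\sigma=O(n^{-1/4})$, whatever the value of $m$.

**Remark 2.** The lower end of the range in Corollary 1 is, up to the factor $n^\delta$, the usual bandwidth $n^{-1/(2m+1)}$ for density estimation. For smaller noise levels we bound the second term of the risk but do not identify it. For $p<\infty$ we determine the order of the risk but not its constant.

## 6. Proofs

Constants $C$ may depend on $m$, $B$, the error law, the kernel and the fixed small parameters. They do not depend on $n$, $\sigma$, $f$ or the estimator. Let $\mu$ be the law of $\sigma\varepsilon$. We write
$$N=n\sigma^{2m+1},\qquad\text{so that}\qquad\sqrt{\sigma/n}=\sigma^sN^{-1/2}.\tag{6.1}$$

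### 6.1. Three lemmas

**Lemma 1.** *For $0<\eta<1$ there are a real Schwartz function $H$ and a number $D>0$ such that the Fourier transform of $H$ has compact support in $\{|t|\ge1\}$, and*
$$\sup_x\sum_{i\in\mathbb Z}|H^{(s)}(x-iD)|\le1,\qquad H(0)-\sum_{i\ne0}|H(iD)|\ge(1-\eta)\mathcal K_s .$$

*Proof.* The $s$th periodic integral of $\operatorname{sign}\sin x$ with mean zero has maximum $\mathcal K_s$. Translate the maximum to 0 and take a Fejér mean. This gives a trigonometric polynomial $P$ with mean zero, with $|P^{(s)}|\le1$, and with $P(0)$ as close to $\mathcal K_s$ as we wish.

Let $Q$ be a real Schwartz function with $|Q|\le Q(0)=1$ and with spectrum in $[-1,1]$. The function $H_0(x)=Q(x/A)P((1+1/A)x)$ has the required spectrum. It satisfies $H_0(0)=P(0)$ and $\|H_0^{(s)}\|_\infty\le1+O(1/A)$. As $D\to\infty$, the supremum in the lemma, formed with $H_0$, tends to $\|H_0^{(s)}\|_\infty$, and $\sum_{i\ne0}|H_0(iD)|\to0$. Take $A$ and then $D$ large, and normalize. ∎

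Let $f_0$ be a Cauchy density with a scale so large that $\|f_0^{(m)}\|_\infty\le\eta B/2$, and let $F_0$ be its distribution function. For $T\ge1$ put $x_i=iD/T$. For a finitely supported sequence $\xi_i\in\{-1,0,1\}$, define
$$U_\xi(x)=(1-\eta)BT^{-s}\sum_i\xi_iH(T(x-x_i)).$$
By Lemma 1,
$$\|U_\xi^{(s)}\|_\infty\le(1-\eta)B,\qquad\xi_iU_\xi(x_i)\ge b:=(1-\eta)^2\mathcal K_sBT^{-s}\quad\text{if }\xi_i\ne0 .\tag{6.2}$$
Suppose that $\xi_i=0$ whenever $|x_i|>R$, where $R\ge1$. Since $1+x^2\le2(1+x_i^2)(1+T^2(x-x_i)^2)$,
$$|U_\xi'(x)|\le CR^2T^{-m}f_0(x).\tag{6.3}$$

**Lemma 2.** *Assume (2.1). Let $u=U_\xi'$, $f\ge f_0/2$ and $0<\sigma\le1$. As $\sigma T\to\infty$, uniformly in the other quantities,*
$$\int\frac{(u*\mu)^2}{f*\mu}\le\exp\{-(2+o(1))(\sigma T)^\beta/\gamma\}\int(1+x^2)u^2(x)\,dx .$$

*Proof.* A fixed bounded interval has $\mu$-probability at least $1/2$, so $1/(f*\mu)(x)\le C(1+x^2)$. By Plancherel's identity, the left side is at most $C\int(|q|^2+|q'|^2)$, where $q(t)=\phi_u(t)\phi_\varepsilon(\sigma t)$. The transform $\phi_u$ of $u$ is supported in $\{|t|\ge T\}$. Apply (2.1) there, and use Plancherel's identity again. ∎

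**Lemma 3.** *Let $\theta\in\mathbb R^d$ have a continuously differentiable density $\pi$ with compact support. Let $S\in\mathbb R^d$ be fixed and let $Z\sim N(0,I_d)$. If $\Phi$ is 1-Lipschitz for a seminorm $\|\cdot\|_*$, then*
$$E\Phi(\theta-S)\ge E\Phi(Z)-E\|\nabla\log\pi(\theta)+\theta-S\|_* .$$

*Proof.* By mollification we may assume that $\Phi$ is smooth, with bounded derivatives of every positive order. Put
$$g(z)=\int_0^\infty\Big\{E\Phi\big(e^{-t}z+\sqrt{1-e^{-2t}}\,Z\big)-E\Phi(Z)\Big\}dt .$$
The Ornstein–Uhlenbeck equation gives $\Delta g(z)-z\cdot\nabla g(z)=E\Phi(Z)-\Phi(z)$. Differentiation under the integral gives $|y\cdot\nabla g(z)|\le\|y\|_*$ for all $y$. Integrating by parts,
$$E\Phi(Z)-E\Phi(\theta-S)=-E\big[\{\nabla\log\pi(\theta)+\theta-S\}\cdot\nabla g(\theta-S)\big],$$
and the lemma follows. ∎

### 6.2. The two errors add

**Proposition 1.** *Assume (2.1). Fix $\eta\in(0,1)$ and $\delta_1,c>0$ with $\delta_1+c<1/(2m+1)$. Put $\sigma_1=n^{-1/(2m+1)+\delta_1}$, and let $\rho>0$ be sufficiently small. For all large $n$, all $\sigma\in[\sigma_1,n^{-c}]$, every estimator, and every nondecreasing 1-Lipschitz function $\ell:\mathbb R\to\mathbb R$,*
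$$\sup_{f\in\mathcal C_{m,B}}E_f\,\ell\Big(\sqrt n\big\{\|\hat T_n-F\|_\infty-(1-\eta)b_n(\sigma)\big\}\Big)\ge E\ell(\|W\|_\infty)-n^\rho\sqrt\sigma .\tag{6.4}$$
*For data with an arbitrary noise level, the same holds with $b_n$ deleted on the left and $\sigma_1$ in place of $\sigma$ on the right.*

*Proof.* Take $\rho<\min(c,\eta\delta_1)/4$, and note that $N\ge n^{\delta_1}$. We may assume that $0\le\hat T_n\le1$.

*Step 1: the prior.* Let $\psi_{jl}$, for $j\ge0$ and $0\le l<2^j$, be the periodized Meyer wavelets (see Giné and Nickl (2016), Chapter 4). Together with the constant 1 they form an orthonormal basis of $L_2[0,1]$. Put $\Psi_{jl}(t)=\int_0^t\psi_{jl}$. The Meyer wavelet and its primitive are Schwartz functions, so
$$\sum_l|\psi_{jl}^{(r)}|\le C_r2^{j(r+1/2)},\qquad\sum_l|\Psi_{jl}|\le C2^{-j/2}.\tag{6.5}$$

Choose $k=2^J\in(1/(2\sigma),1/\sigma]$. For $j<J$ let $\theta_{jl}=(k/2^j)^{1/2}\tau_{jl}$, where the $\tau_{jl}$ are independent with density $\pi_0(x)\propto\exp\{-1/(1-x^2)\}$ on $(-1,1)$. The score $\pi_0'/\pi_0$ has moments of all orders. Set
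$$g_\theta=n^{-1/2}\sum_{j<J,\,l}\theta_{jl}\psi_{jl},\qquad G_\theta(t)=\int_0^tg_\theta .$$
By (6.5),
$$\|g_\theta\|_\infty\le CJ\sqrt{k/n}\le CJ\sigma,\qquad\max_{r\le m}\|g_\theta^{(r)}\|_\infty\le Ck^m\sqrt{k/n}\le CN^{-1/2}.\tag{6.6}$$

Define $T$ by $(\sigma T)^\beta=(1+\eta)(\gamma/2)\log(e+N)$. Then $T\ge1/\sigma$ for large $n$, and in (6.2)
$$b=(1-\eta)^2(1+\eta)^{-s/\beta}b_n(\sigma).$$
As $\eta$ is arbitrary, it suffices to prove (6.4) with $b$ in place of $(1-\eta)b_n(\sigma)$.

Let $M=2\lceil\log^2n\rceil+1$. For each integer $a$ with $|aMD/T|\le n^\rho$, let *group $a$* consist of the $M$ consecutive points $x_i$ centered at $z_a=aMD/T$. Give the points in these groups independent uniform signs $\xi_i$, independent of $\theta$, and put $\xi_i=0$ elsewhere. Our prior is the law of
$$F=F_0+G_\theta\circ F_0+U_\xi .$$
The derivative of $F$ is $f=f_0\cdot(1+v\circ F_0)$, where
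$$v=g_\theta+v_\xi,\qquad v_\xi=(U_\xi'/f_0)\circ F_0^{-1}.$$
By (6.3) and (6.6),
$$\|v\|_\infty\le C(J\sigma+n^{2\rho}\sigma)\le C\sqrt\sigma .\tag{6.7}$$
Thus $f\ge f_0/2$ for large $n$, and $\int f=1$. Also
$$\|f^{(m)}\|_\infty\le\eta B/2+CN^{-1/2}+(1-\eta)B\le B .$$
Hence $f\in\mathcal C_{m,B}$. These statements remain true if some signs are replaced by zeros.

*Step 2: the oscillating part.* Let $d_a$ be the median of the values $(\hat T_n-F_0)(x_i)$ in group $a$. Call the group *good* if it contains both

- a point with $(\hat T_n-F_0)(x_i)\ge d_a$ and $\xi_i=-1$, and
- a point with $(\hat T_n-F_0)(x_i)\le d_a$ and $\xi_i=+1$.

Fix $\theta$ and the signs outside group $a$. Let $u_a$ be the contribution of group $a$ to $U_\xi'$. The triangle inequality gives $\int(1+x^2)u_a^2\le CM^2n^{2\rho}T^{-2m-1}$. By Lemma 2,
$$n\int\frac{(u_a*\mu)^2}{(f-u_a)*\mu}\le CM^2n^{2\rho}N^{-\eta+o(1)}\le1 .$$

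Let $P$ be the joint law of the data and the signs in group $a$. Let $P_0$ be their joint law when the data are instead drawn from $(f-u_a)*\mu$. The last display gives $E_{P_0}(dP/dP_0)^2\le(1+1/n)^n\le e$. Under $P_0$ these signs are independent of the data, so the group fails to be good with probability at most $2\cdot2^{-M/2}$. By the Cauchy–Schwarz inequality, it fails under $P$ with probability at most $C2^{-M/4}$. There are at most $n^2$ groups. Hence the event $\mathcal A$ that all groups are good has probability $1-O(n^{-2})$.

Put $t_a=F_0(z_a)$. Within group $a$, the function $G_\theta\circ F_0$ differs from $G_\theta(t_a)$ by at most
$$C\|g_\theta\|_\infty M/T\le\omega:=C\sqrt{\sigma/n}\,\log^3n .$$
By (6.2), at the first of the two points in a good group,
$$\hat T_n-F\ge d_a-G_\theta(t_a)-\omega+b .$$
At the second point, $F-\hat T_n\ge G_\theta(t_a)-d_a-\omega+b$. All these quantities are bounded, so
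$$\|\hat T_n-F\|_\infty-b\ge\max_a|d_a-G_\theta(t_a)|-\omega-C1_{\mathcal A^c}.\tag{6.8}$$

*Step 3: the smooth part.* Condition on $\xi$ and on all the $X_r$ and $\varepsilon_r$. This fixes the $d_a$. Given $(\theta,\xi)$, the variables $V_r=F_0(X_r)$ have density $1+v$. The posterior density $\pi$ of $\theta$ is therefore proportional to the prior density times $\prod_r\{1+v(V_r)\}$. It is smooth and has compact support. Put
$$S_{jl}=n^{-1/2}\sum_{r=1}^n\Big\{\psi_{jl}(V_r)-\int\psi_{jl}v_\xi\Big\}.$$
Using $\int\psi_{jl}g_\theta=n^{-1/2}\theta_{jl}$, we find that $\nabla\log\pi(\theta)+\theta-S=\zeta-\zeta'$, where
$$\zeta_{jl}=\Big(\frac{2^j}k\Big)^{1/2}\frac{\pi_0'}{\pi_0}(\tau_{jl}),\qquad
\zeta'_{jl}=n^{-1/2}\sum_{r=1}^n\Big\{\frac{\psi_{jl}v}{1+v}(V_r)-\int\psi_{jl}v\Big\}.$$

Define $\|z\|_*=\|\sum z_{jl}\Psi_{jl}\|_\infty$. By (6.5), $\|z\|_*\le C\sum_j2^{-j/2}\max_l|z_{jl}|$. Bounding each maximum through $q$th moments gives
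$$E\|\zeta\|_*\le C_qk^{-1/2+1/q}\quad\text{for every }q\ge1 .$$
Given $(\theta,\xi)$, each $\zeta'_{jl}$ has mean zero and variance at most $\int\psi_{jl}^2v^2/(1+v)$, which is at most $C\sigma$ by (6.7). Hence $E\max_l|\zeta'_{jl}|\le C2^{j/2}\sqrt\sigma$, and $E\|\zeta'\|_*\le CJ\sqrt\sigma$.

Apply Lemma 3 to the posterior, with
$$\Phi(z)=\ell\Big(\max_a\Big|\sqrt n\,d_a-\sum(S_{jl}+z_{jl})\Psi_{jl}(t_a)\Big|\Big).$$
Anderson's (1955) inequality states that translating a symmetric convex set cannot increase its probability under a centered Gaussian law. It gives
$$E\Phi(Z)\ge E\ell\big(\max_a|W_J(t_a)|\big),\qquad W_J=\sum_{j<J,\,l}Z_{jl}\Psi_{jl}.$$
By Parseval's identity, the full series over $j\ge0$ is a Brownian bridge $W$. By (6.5), $E\|W-W_J\|_\infty\le C\sqrt{J/k}$. Taking $q>2/\rho$ and averaging over the conditioning, we obtain
$$E\ell\big(\sqrt n\max_a|d_a-G_\theta(t_a)|\big)\ge E\ell\big(\max_a|W(t_a)|\big)-Cn^{\rho/2}\sqrt\sigma .\tag{6.9}$$

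*Step 4: removing the grid.* Consecutive $t_a$ are at most $C\sigma\log^2n$ apart. They leave two end intervals of $[0,1]$, each of length at most $\epsilon=Cn^{-\rho}$. If $|W|$ attains its maximum in an end interval, then either $\|W\|_\infty\le\epsilon^{1/4}$, or $|W|$ exceeds $\epsilon^{1/4}$ in an end interval. Both events have probability at most $C\exp(-\epsilon^{-1/2}/C)$, by Kolmogorov's formula and the reflection principle. The Brownian modulus of continuity now gives
$$E\big\{\|W\|_\infty-\max_a|W(t_a)|\big\}\le C\sqrt\sigma\log^2n .$$
Together with (6.8) and (6.9), this proves (6.4).

For the last assertion, build the prior with $\sigma_1$, take $\xi=0$, and put $d_a=(\hat T_n-F_0)(z_a)$. Step 2 is then unnecessary, and Steps 3 and 4 do not use the noise level of the data. ∎

### 6.3. Proof of Theorem 1

We may assume that $\eta$ and $\delta$ are small. Put $\delta_1=\delta/(2s)$, and let $c<1/(2s)$ be small. We treat three ranges of $\sigma$.

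If $\sigma_1\le\sigma\le n^{-c}$, use (6.4) with $\ell(x)=x$. By (6.1), $n^\rho\sqrt{\sigma/n}=o(b_n(\sigma))$, which gives the result.

If $\sigma<\sigma_1$, the last assertion of Proposition 1 gives $R_n(\sigma)\ge\kappa n^{-1/2}-\sigma_1^s$. Also $b_n(\sigma)\le C\sigma_1^s$ and $\sigma_1^s=n^{-s/(2s-1)+\delta/2}$. The result follows again.

For the remaining range we use two points. The construction is valid for all $0<\sigma\le1$. Define $T$ by $(\sigma T)^\beta=(1+\eta)(\gamma/2)\log n$. Fix a bounded interval $I$, and put $\xi_i=1$ for $x_i\in I$ and $\xi_i=0$ otherwise. By (6.2) and (6.3), the functions $F_0\pm U_\xi$ have densities in $\mathcal C_{m,B}$ for large $n$.

By Lemma 2 and (6.3), both observation densities are within $\chi^2$-distance $n^{-1-\eta+o(1)}$ of $f_0*\mu$. The total variation distance between the laws of the two samples therefore tends to zero. By the triangle inequality, for any seminorm,
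$$\inf_{\hat T_n}\sup_{f\in\mathcal C_{m,B}}E_f\|\hat T_n-F\|\ge(1-o(1))\|U_\xi\| .\tag{6.10}$$

If $\sigma>n^{-c}$, then $\log(e+N)\ge\{1-(2m+1)c\}\log n$. By (6.2),
$$\|U_\xi\|_\infty\ge(1-\eta)^2\Big\{\frac{1-(2m+1)c}{1+\eta}\Big\}^{s/\beta}b_n(\sigma).$$
In this range $n^{-1/2}=o(b_n(\sigma))$. Since $\eta$ and $c$ can be taken arbitrarily small, the proof is complete. ∎

### 6.4. Proof of Theorem 2

Let $F_Y$ be the distribution function of the $Y_j$, and let $F_{n,Y}$ be its empirical version. Put $\Gamma(\tau)=\max_{|t|\le\tau}1/|\phi_\varepsilon(t)|$. By (2.2), for every $\eta>0$,
$$\Gamma(\tau)\le C\exp\{(1+\eta)\tau^\beta/\gamma\}.\tag{6.11}$$

The densities in $\mathcal C_{m,B}$ are uniformly bounded. To see this, compare $f$ with its convolution with a bounded, compactly supported kernel of order $m$. Hence the density $f_Y$ of $Y_j$ is uniformly bounded too.

We use two standard facts.

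- For a class of functions of fixed VC type, bounded by 1 and with second moments at most $v$, the empirical process has expected supremum at most
$$C\big(\sqrt{v\log n}+n^{-1/2}\log n\big).\tag{6.12}$$
See Chernozhukov, Chetverikov and Kato (2014), Corollary 5.1.
- The distribution-free statistic $\sqrt n\|F_{n,Y}-F_Y\|_\infty$ can be coupled with $\|W\|_\infty$ so that the mean absolute difference is $O(n^{-1/2}\log n)$ (Komlós, Major and Tusnády (1975)).

**Lemma 4.** *Assume (2.2) and Condition 1, and let $\rho>0$. For $1/n\le h\le1$, $0\le\sigma\le1$ and $f\in\mathcal C_{m,B}$,*
$$E\|\hat F_h-K_h*F-(F_{n,Y}-F_Y)\|_\infty\le Cn^{-1/2+\rho}\big\{(\sigma+h)^\nu+\sqrt\sigma\,\Gamma(\sigma/h)\big\}.$$

*Proof.* We have $|e^{ity}-1|\le2|ty|^\nu$, and hence $|1-\phi_\varepsilon(t)|\le C|t|^\nu$. Thus (1.3) converges absolutely, and Fubini's theorem applies given the $X_j$. It shows that the conditional mean of $\hat F_h$ is $K_h*F_{n,X}$. Hence $E\hat F_h=K_h*F$.

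Let $r=\lceil1/\nu\rceil$ and write $\phi=\phi_\varepsilon(\sigma t)$. We use the identity
$$\frac1\phi=\sum_{j<r}(1-\phi)^j+\frac{(1-\phi)^r}\phi .$$
The product of $\phi_K(th)$ and the sum is the transform of a signed measure $\Lambda$. This measure has total mass 1 and bounded total variation, and $\int|y|^\nu\,d|\Lambda|(y)\le C(\sigma+h)^\nu$. Let $L$ be the function with Fourier transform $\phi_K(th)(1-\phi)^r/(-it\phi)$. The inversion formula gives
$$\hat F_h(x)=\Lambda*F_{n,Y}(x)+\frac1n\sum_jL(x-Y_j).$$

Put $\alpha_n=\sqrt n(F_{n,Y}-F_Y)$. The function in the lemma, multiplied by $\sqrt n$, equals
$$\int\{\alpha_n(x-y)-\alpha_n(x)\}\,d\Lambda(y)+Z_n(x),\qquad Z_n(x)=n^{-1/2}\sum_j\{L(x-Y_j)-EL(x-Y_j)\}.$$

For fixed $y$, apply (6.12) to the intervals of length $|y|$. Here $\sqrt v\le C\min(1,|y|)^{1/2}\le C|y|^\nu$. Since $h\ge1/n$, the integral term has expected supremum at most $C(\sigma+h)^\nu\log n$.

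Next, $|1-\phi|^r\le C\min(1,\sigma|t|)$. Plancherel's identity and the Cauchy–Schwarz inequality give
$$\|L\|_2\le C\sqrt\sigma\,\Gamma(\sigma/h),\qquad\|L\|_\infty\le Ch^{-1/2}\|L\|_2 .$$
For $q\ge2$, Rosenthal's inequality gives
$$E|Z_n(x)|^q\le C_q\big\{(L^2*f_Y)(x)^{q/2}+n^{1-q/2}(|L|^q*f_Y)(x)\big\}.$$
Integrating over $x$, and using $f_Y\le C$ and $nh\ge1$, we get $E\|Z_n\|_q^q\le C_q\|L\|_2^q$.

The spectrum of $Z_n$ lies in $[-1/h,1/h]$. Writing $Z_n$ as its convolution with a reproducing kernel and applying Hölder's inequality gives $\|Z_n\|_\infty\le Ch^{-1/q}\|Z_n\|_q$. Therefore $E\|Z_n\|_\infty\le C_qn^{1/q}\|L\|_2$. Take $q>1/\rho$. ∎

By Lemma 4, (2.3) and the coupling, the maximal risk with the Favard kernel is at most
$$\kappa n^{-1/2}+\mathcal K_sBh^s+Cn^{-1/2+\rho}\big\{(\sigma+h)^\nu+\sqrt\sigma\,\Gamma(\sigma/h)\big\}.\tag{6.13}$$
We may assume that $\delta$ is small. Put $\delta_1=\delta/(2s)$ and $\sigma_2=n^{-1/(2s-2\nu)+\delta_1}$. For $y\ge\sigma_2$ we have $n^{-1/2}y^\nu\le n^{-\delta_1}y^s$. Choose $\eta_1\in(0,1)$ with $(1-\eta_1)^{-s/\beta}<1+\eta$, and take $\rho<\delta_1\eta_1^2/2$.

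If $\sigma<\sigma_2$, take $h=\sigma_2$. Then $\Gamma(\sigma/h)\le C$. The last two terms of (6.13) are $O(\sigma_2^s)$, which is $o(n^{-s/(2s-2\nu)+\delta})$.

If $\sigma\ge\sigma_2$, then $N\ge n^{\delta_1}$. Take
$$h=\sigma\Big\{(1-\eta_1)\frac\gamma2\log(e+N)\Big\}^{-1/\beta},$$
which lies in $[1/n,\sigma]$ for large $n$. The second term of (6.13) equals $(1-\eta_1)^{-s/\beta}b_n(\sigma)$. By (6.11), $\Gamma(\sigma/h)\le CN^{(1-\eta_1^2)/2}$. By (6.1), the third term is at most
$$Cn^\rho\sigma^s\big(n^{-\delta_1}+N^{-\eta_1^2/2}\big)=o(b_n(\sigma)).$$
This proves the theorem. ∎

### 6.5. Proof of Theorem 3

We always have $N\le n$. If $\sigma\ge n^{-1/(2s)}/\log n$, then $\log(e+N)\ge C^{-1}\log n$. For smaller $\sigma$, $\sqrt n\,b_n(\sigma)\le C(\log n)^{-s}$. Hence, uniformly in $\sigma$,
$$C^{-1}(\sigma/\sigma_n^*)^s\le\sqrt n\,b_n(\sigma)\le C(\sigma/\sigma_n^*)^s+o(1).$$
The assertions about $R_n$ now follow from Corollary 1. Also $R_{n,p}\le CR_n$, because $w$ is integrable.

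For the lower bound on $R_{n,p}$, use (6.10) with an interval $I$ on which $w$ is bounded away from zero. By (6.2) and (6.3), $|U_\xi|\ge b/2$ within distance $1/(CT)$ of each $x_i\in I$. Thus
$$\|U_\xi\|_{wp}\ge C^{-1}T^{-s}\ge C^{-1}n^{-1/2}(\sigma/\sigma_n^*)^s .$$

Finally, consider $F_0\pm n^{-1/2}U$, where $U\ne0$ is a small fixed smooth function supported in $I$. The laws of the two samples are at total variation distance at most $1/2$, even without noise. Hence $R_{n,p}\ge C^{-1}n^{-1/2}$. ∎

### 6.6. Proof of Theorem 4

For the bandwidth (3.1), inequality (6.11) gives $\sqrt\sigma\,\Gamma(\sigma/h)\le C\sigma^{\eta^2/2}$. If $\sigma_n=O(\sigma_n^*)$, then Lemma 4 with a small $\rho$ yields
$$\sup_{f\in\mathcal C_{m,B}}\sqrt n\,E\|\hat F_h-K_h*F-(F_{n,Y}-F_Y)\|_\infty\to0 .\tag{6.14}$$
If $\lambda>0$, then $\log(1/\sigma_n)\sim\log N\sim(\log n)/(2s)$. Hence
$$\sqrt n\,b_n(\sigma_n)\to c_\lambda,\qquad\sqrt n\,\mathcal K_sBh^s\to(1-\eta)^{-s/\beta}c_\lambda .\tag{6.15}$$
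The second limit also holds for $\lambda=0$, because $h$ is nondecreasing in $\sigma$. Use the Favard kernel and (2.3), and let $\eta\to0$. Since $\|W\|_\infty$ has a continuous law, this proves the upper bound.

For the lower bound with $\lambda>0$, fix $\epsilon>0$ and apply (6.4) to
$$\ell(x)=\min\{(x-u_n)_+,\epsilon\},\qquad u_n=u-(1-\eta)\sqrt n\,b_n(\sigma_n).$$
After division by $\epsilon$ we obtain, uniformly over estimators,
$$\sup_fP_f\{\sqrt n\|\hat T_n-F\|_\infty>u\}\ge P\{\|W\|_\infty>u_n+\epsilon\}-o(1).$$
Let $n\to\infty$, and then let $\epsilon,\eta\to0$. For $\lambda=0$, use the last assertion of Proposition 1 in the same way, with $u_n=u$. ∎

### 6.7. Proof of Theorem 5

The kernel is a Schwartz function whose moments of every positive integer order vanish. Taylor's formula gives $\|K_h*F-F\|_\infty\le C_mBh^s$. By (6.15) and the monotonicity of $h$ in $\sigma$, this is $O(n^{-1/2})$ when $\sigma_n=O(\sigma_n^*)$, and $o(n^{-1/2})$ when $\sigma_n=o(\sigma_n^*)$. With (6.14), the first assertion follows.

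The functions $1\{X+\sigma\varepsilon\le x\}-1\{X\le x\}$, indexed by $x$, form a class of fixed VC type. Their second moments are at most $E\min(1,C\sigma|\varepsilon|)\le C\sigma^\nu$. By (6.12),
$$\sup_{f\in\mathcal C_{m,B}}\sqrt n\,E\|(F_{n,Y}-F_Y)-(F_{n,X}-F)\|_\infty\to0 .$$
Together with (6.14) and the bias bound, this proves the second assertion. ∎
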